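# Minimax Allocation Rules for Dynamic Multi-armed Bandits with Process Noise: An $n^{3/5}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of process noise in bandit problems whose rewards are the outputs of a known linear time varying Gaussian system with a hidden state. Regret is measured against the option that is best for the realized state, and options may be unavailable on any deterministic schedule. The cost is governed by a number $V$, the turnover of the state, which stays bounded when the dynamics preserve volume and the state covariance is nonsingular and bounded. For $k$ options, $n$ steps, fixed state dimension and $1\le V\le n$, the minimax regret is
$$\min\{(kV)^{2/5}n^{3/5},\;V^{1/3}n^{2/3}\}$$
up to a factor $O(\log^2k)$. Thompson sampling from the Kalman filter attains it without tuning. Deterministic dynamics alone, or a random walk alone, give regret $\sqrt n$ up to logarithms. A random walk together with one slow oscillation forces $n^{3/5}$.

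## I. Introduction

In a Multi-Armed Bandit problem an agent chooses one of $k$ options at each time step and observes only the reward of that option. When the reward distributions are fixed, logarithmic regret is unavoidable [2] and is achieved by Upper Confidence Bound rules [3].

Madhushani, Maithripala and Leonard [1] proposed a Dynamic Multi-Armed Bandit (DMAB) model in which the rewards are outputs of a linear time varying stochastic system. It accommodates periodic variation, dependent options and unavailable options. Unlike the usual stable models, it asks that the transition products neither grow nor decay, and it keeps the covariance bounded by letting the process noise fade like $1/t$. Its benchmark is the option with the largest *unconditional* mean, which is assumed not to change. Process noise does not move unconditional means, so this benchmark does not register it. We ask what the noise costs an agent who must follow the option that is actually best, and how fast the noise must fade for that cost to be negligible.

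Existing results do not settle this. Consider a random walk with total variance one over $n$ steps. Its total variation is of order $\sqrt n$, so the variation bound of [4] gives regret $n^{5/6}$. Its paths are nearly $1/2$-Hölder, and the rates for Hölder continuous means [5], [6] give about $n^{3/4}$. Summing the confidence widths of a Kalman filter also stops at $n^{3/4}$ (Remark 2). The exponent $3/5$ does occur in [5], but for twice differentiable means.

Several papers treat particular stochastic dynamics: reflected random walks [7], autoregressive options [8], and Gaussian processes with exponential forgetting [9], [10]. General information theoretic bounds are given in [11], [12], and [13] gives a bound linear in $n$ for unknown time invariant Gaussian systems. We know of no matching upper and lower bounds for time varying systems.

In this paper we obtain such bounds. The rule is Thompson sampling [14], which was combined with Kalman filters in [15]. The analysis borrows the exchangeability of the state and its posterior sample [16] and the log-determinant potential of linear bandits [17]. It also uses the principle that small gaps are improbable, familiar from Bayes regret [18] and margin conditions [19]. The new step is to measure the filter covariance relative to the unconditional covariance of the state. The same normalization then controls both the information that can be gained and the probability of a near tie. No gap, margin or observability assumption is needed.

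Section II states the problem and defines the turnover. Section III gives the rule and the main results. Section IV constructs the oscillating example behind the lower bound. The three theorems are proved in the appendix.

## II. Dynamic Multi-Armed Bandit Problem

Let $k\ge2$. The hidden state $\theta^t\in\mathbb R^m$ and the reward of option $i$ satisfy
$$\theta^t=A^t\theta^{t-1}+B^tn_\theta^t,\qquad X_i^t=H_i^t\theta^t+g_i^tn_{xi}^t. \tag{1}$$
The initial state is Gaussian, with any mean and a possibly singular covariance $\Sigma_0$. The noises are standard Gaussian, independent of each other and of $\theta^0$. At step $t$ the agent chooses $\varphi_t$ from a nonempty set $\mathcal S^t$ of available options. The coefficients and the sets $\mathcal S^t$ are arbitrary deterministic sequences.

We depart from [1] in two modeling choices. The noise is Gaussian rather than bounded, and the agent knows the coefficients and the law of $\theta^0$. Our lower bound holds all the more for an agent who does not know them.

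Write $Q_t=B^t(B^t)^\top$. The covariance of $\theta^t$ is $\Sigma_t=A^t\Sigma_{t-1}(A^t)^\top+Q_t$. Our one standing assumption is that the reward variances are bounded, and we normalize the bound to one.

**Assumption 1.** For all $i$ and $t$, $\;H_i^t\Sigma_t(H_i^t)^\top+(g_i^t)^2\le1$.

Let $\mu_i^t=H_i^t\theta^t$. We call the options *independent* if $\mu_1^t,\dots,\mu_k^t$ are independent for each $t$. This holds when each option is driven by its own independent subsystem. The expected cumulative regret is
$$R_n=\sum_{t=1}^nE\Big(\max_{i\in\mathcal S^t}\mu_i^t-\mu^t_{\varphi_t}\Big).$$

**Definition 1.** The *turnover* on a time interval $J$ is
$$V(J)=\sum_{t\in J}\operatorname{tr}(\Sigma_t^+Q_t),$$
where $\Sigma_t^+$ is the pseudoinverse. We write $V_n$ when $J=\{1,\dots,n\}$.

Each term adds up, over the directions of the state space, the fraction of the current variance that has just been injected.

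Suppose that $\Sigma_0$ and all $A^t$ are invertible. Applying $x\le-\log(1-x)$ to the eigenvalues of $\Sigma_t^{-1}Q_t$ and telescoping gives
$$V_n\le\log\frac{\det\Sigma_n}{\det\Sigma_0}-2\sum_{t=1}^n\log|\det A^t|. \tag{2}$$
Thus a system with bounded covariance can have unbounded turnover only by contracting volume. In particular, $V_n=O(1)$ when $\Sigma_t$ is bounded and the $A^t$ switch arbitrarily among orthogonal matrices.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## III. Minimax Allocation Rules for the DMAB Problem

Let $\mathcal F_t$ be the agent's information after step $t$. Given $\mathcal F_{t-1}$, the state $\theta^t$ has law $N(\widehat\theta^t,P_t)$, computed by the Kalman filter.

**Definition 2.** The *Kalman–Thompson rule* draws $\widetilde\theta^t\sim N(\widehat\theta^t,P_t)$ and chooses the $i\in\mathcal S^t$ that maximizes $H_i^t\widetilde\theta^t$. Ties go to the smallest index.

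The rule uses neither the horizon nor any future coefficient.

**Theorem 1.** *Let Assumption 1 hold. Put $\kappa=1$ if the options are independent and $\kappa=k$ otherwise. On any interval of $n$ steps with turnover $V$, the expected regret of the Kalman–Thompson rule is at most*
$$C\log^2k\,\Big(\sqrt{mn\log(1+n)}+\min\big\{(\kappa V)^{2/5}n^{3/5},\,V^{1/3}n^{2/3}\big\}\Big).$$

**Theorem 2.** *For all $k\ge2$, $n\ge1$ and $0\le V\le n$ there is a system satisfying Assumption 1, with $m\le5$ and $V_n\le V$, on which every allocation rule has*
$$R_n\ge c\,\Big(\sqrt n+\min\big\{(kV)^{2/5}n^{3/5},\,V^{1/3}n^{2/3}\big\}\Big).$$
*If $V\le1$, the system is time invariant with an orthogonal transition matrix. If $k=2$, its options are independent.*

For fixed $k$, fixed $m\ge5$ and turnover at most one, the minimax regret is therefore $\Theta(n^{3/5})$, with no logarithmic gap. Dependence between the options costs a factor $k^{2/5}$, up to powers of $\log k$, until the rate saturates at $n^{2/3}$.

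The two theorems also determine how fast the process noise must fade.

**Corollary 1.** *Fix $k\ge2$, $m\ge5$ and $\beta>1/2$. Over systems satisfying Assumption 1, $\|\Sigma_t^+\|\le1$ and $\|B^t\|\le t^{-\beta}$ for $t\le n$, the minimax regret is*
$$\Omega\big(\sqrt n+n^{1-4\beta/5}\big)\quad\text{and}\quad O\big(\sqrt{n\log n}+n^{1-4\beta/5}\big).$$
*Hence process noise changes the regret exponent exactly when $\beta<5/8$.*

*Proof.* The interval $[2^l,2^{l+1})$ has turnover at most $m2^{l(1-2\beta)}$. Apply Theorem 1 on each such interval and sum. For the lower bound take $V=n^{1-2\beta}$ in Theorem 2. The systems built in its proof then have $\|\Sigma_t^+\|\le1$ and $\|B^t\|\le n^{-\beta}$. ∎

**Remark 1.** These are minimax statements, and the hard system depends on $n$. They do not say that Thompson sampling is close to optimal on every system, which is false in general [12].

**Remark 2.** It matters that the coefficients do not react to the observations. Let one option be a random walk with initial variance one and step variance $q=1/n$, observed in unit noise. Let the other pay the current Kalman prediction of the first. From $P_{t+1}\ge P_t/(1+P_t)+q$ we get $P_t\ge\sqrt q$. Every rule then loses at least $q^{1/4}/\sqrt{2\pi}$ per step. So an argument that remains valid for reacting coefficients, as the summation of confidence widths does, cannot improve on $n^{3/4}$.

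### A. The Kalman Estimator

Let $W_t=(\Sigma_t^+)^{1/2}$ and define
$$z^t=W_t(\theta^t-E\theta^t),\qquad h_i^t=\Sigma_t^{1/2}(H_i^t)^\top,\qquad \Pi_t=W_tP_tW_t.$$
Then $z^t$ is standard Gaussian on the range of $\Sigma_t$, and
$$\mu_i^t=E\mu_i^t+(h_i^t)^\top z^t,\qquad |h_i^t|\le1.$$
By induction $P_t\preceq\Sigma_t$, so $0\preceq\Pi_t\preceq I$. For $\lambda>0$ put
$$G_t(h)=h^\top\Pi_t^2(I+\lambda\Pi_t)^{-1}h.$$

**Lemma 1.** *For every rule and every interval $J$, almost surely*
$$\sum_{t\in J}G_t(h^t_{\varphi_t})\le V(J)+\frac m\lambda\log(1+\lambda).$$

*Proof.* Let $h=h^t_{\varphi_t}$ and $S=h^\top\Pi_th+(g^t_{\varphi_t})^2\le1$. The Riccati recursion reads
$$\Pi_t'=\Pi_t-\frac{\Pi_thh^\top\Pi_t}{S},\qquad \Pi_{t+1}=F\Pi_t'F^\top+W_{t+1}Q_{t+1}W_{t+1},$$
where $F=W_{t+1}A^{t+1}\Sigma_t^{1/2}$ satisfies $FF^\top\preceq I$. If $S=0$, then $\Pi_t'=\Pi_t$ and $G_t(h)=0$.

Let $U(\Pi)=\lambda^{-1}\log\det(I+\lambda\Pi)$. For $S>0$ the matrix determinant lemma gives
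$$U(\Pi_t')-U(\Pi_t)=\lambda^{-1}\log\big(1-\lambda G_t(h)/S\big)\le-G_t(h).$$
Since $F^\top F\preceq I$, we have
$$U(F\Pi_t'F^\top)=U\big(\Pi_t'^{1/2}F^\top F\,\Pi_t'^{1/2}\big)\le U(\Pi_t').$$
The gradient of $U$ is $(I+\lambda\Pi)^{-1}\preceq I$, so adding $W_{t+1}Q_{t+1}W_{t+1}$ raises $U$ by at most $\operatorname{tr}(\Sigma_{t+1}^+Q_{t+1})$. Sum over $J$ and use $0\le U\le m\lambda^{-1}\log(1+\lambda)$. ∎

### B. Near Ties

Fix $t$, drop it from the notation, and consider only available options. If two options have the same vector $h_i$, one of them is never a selected maximizer, and we delete it. Let $i^*$ be the best option at $z$. For $s,\varepsilon>0$ define the event
$$\mathcal N(s,\varepsilon)=\{\exists i:\ s<|h_{i^*}-h_i|\le2s,\ \ \mu_{i^*}-\mu_i\le\varepsilon\}.$$

We use Nazarov's inequality [20]. If $Y\in\mathbb R^p$ is centered Gaussian with unit variance coordinates, then for all $b\in\mathbb R^p$ and $\eta>0$,
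$$\mathcal P(Y\le b)-\mathcal P(Y\le b-\eta\mathbf 1)\le\eta\,(\sqrt{2\log p}+2).$$

**Lemma 2.** $\displaystyle\mathcal P(\mathcal N(s,\varepsilon))\le C\sqrt{\log k}\;\frac\varepsilon s\,\min\Big\{\kappa,\frac1s\Big\}.$

*Proof.* Suppose first that all $|h_i|\le\rho$. Let $f(z)=\max_i\mu_i(z)$, let $\eta=\varepsilon/s$, and let $u$ be an independent copy of $z$. The variable
$$f(z+\eta u)-f(z)-\eta h_{i^*}^\top u \tag{3}$$
is nonnegative. If $i$ witnesses $\mathcal N(s,\varepsilon)$, it is at least $(\eta(h_i-h_{i^*})^\top u-\varepsilon)_+$. Its mean given $z$ is then at least $\varepsilon E(\zeta-1)_+\ge\varepsilon/13$, where $\zeta\sim N(0,1)$.

On the other hand, $z+\eta u$ has the law of $\sqrt{1+\eta^2}\,z$. So the mean of (3) is at most
$$(\sqrt{1+\eta^2}-1)\,E\max_ih_i^\top z\le\tfrac12\eta^2\rho\sqrt{2\log k}.$$
It follows that
$$\mathcal P(\mathcal N(s,\varepsilon))\le10\,\rho\,\varepsilon\sqrt{\log k}/s^2. \tag{4}$$
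Taking $\rho=1$ gives the bound with $1/s$.

For independent options the $h_i$ are orthogonal, so $|h_{i^*}-h_i|\le2s$ forces both norms to be at most $2s$. The event then also occurs within the subfamily $\{i:|h_i|\le2s\}$. Applying (4) to that subfamily with $\rho=2s$ gives the bound with $\kappa=1$.

In general, fix $j$ and put $Y_i=(h_i-h_j)^\top z/|h_i-h_j|$ for $i\ne j$. Option $j$ is a maximizer exactly on a set $\{Y\le b\}$, where $b_i-Y_i=(\mu_j-\mu_i)/|h_i-h_j|$. On $\mathcal N(s,\varepsilon)\cap\{i^*=j\}$, some $b_i-Y_i$ is less than $\varepsilon/s$. Nazarov's inequality and a sum over $j$ give the bound with $\kappa=k$. ∎

## IV. Example: Slowly Oscillating Option Characteristics

Without process noise, Theorem 1 gives regret $\sqrt n$ up to logarithms for any dynamics. The same rate holds with process noise if the dynamics have a fixed period.

**Theorem 3.** *Let Assumption 1 hold, let the $A^t$ be invertible, and let each $H_i^tA^t\cdots A^1$ have period $N$ in $t$. Then for $n\ge2$ the Kalman–Thompson rule has*
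$$R_n\le Ck^2\sqrt{Nn}\,\log^{5/2}n.$$

A plain random walk has $N=1$, and the dynamics in the example of [1] have $N=3$. To force $n^{3/5}$ we need a period that grows with the horizon.

Take $k'$ options with equally spaced slopes $u_i=-1+(i-1)\delta$, where $\delta=2/(k'-1)$. For $0<w\le\delta/40$ set
$$q=\frac{\delta w^5}{256},\qquad N=8\Big\lceil\frac1{\delta w^3}\Big\rceil,\qquad\text{so that}\quad \frac{w^2}{32}\le qN\le\frac{w^2}{16}. \tag{5}$$
Let $(x_t,y_t)$ start from $N(0,I_2)$ and have independent $N(0,qI_2)$ increments. The rewards have unit measurement noise and means
$$\mu_i^t=y_t+u_i(x_t+o_t)-\frac{u_i^2}2,\qquad o_t=-\frac\delta2\cos\frac{2\pi t}N. \tag{6}$$
This is a time invariant system of the form (1), with state
$$\big(x_t,\;y_t,\;\cos(2\pi t/N),\;\sin(2\pi t/N),\;1\big)$$
and an orthogonal transition matrix. For $k'=2$ the random parts of the means are $y_t\mp x_t$, so the options are independent.

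The best option is the one whose slope is nearest to $x_t+o_t$. While option $j$ is best, playing it reveals only $y_t+u_jx_t$, and uncertainty of order $w$ accumulates in the direction $(1,-u_j)$. The oscillation then carries the system slowly through a tie between options $j$ and $j+1$. The agent must either pay to remove the uncertainty or pay for mistiming the switch.

**Lemma 3.** *Let $t_0$ be a multiple of $N$, and suppose that $x_{t_0}$ is centered Gaussian with variance in $[1,2]$. Then every rule has expected regret at least $c/(\delta w)$ on the steps $t_0+1,\dots,t_0+N/2$.*

*Proof.* Put $\varepsilon=\delta w\le1/10$ and $b_j=u_j+\delta/2$ for $j<k'$. The intervals $[b_j-\delta/4,\,b_j+\delta/4]$ are disjoint, lie in $[-1,1]$, and have total length one. So $x_{t_0}$ lies in one of them with probability at least $1/6$. Condition on all states and observations through $t_0$, and suppose it lies in the $j$th.

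*The crossing.* For $0\le\tau\le N/2$ let $p_\tau=x_{t_0}+o_{t_0+\tau}-b_j$. This sequence increases in steps of at most $\pi\delta/N$, and
$$p_0\ge-\tfrac34\delta,\qquad p_{N/8}\le-\tfrac1{10}\delta\le-4w,\qquad p_{N/2}\ge\tfrac14\delta.$$
Hence $\mathcal W=\{\tau:-w\le p_\tau\le0\}$ lies in $(N/8,N/2)$, and
$$|\mathcal W|\ge\frac{wN}{\pi\delta}-1\ge\varepsilon^{-2}.$$

*Reduction to one sign.* Let $v=(1,-u_j)^\top$, and let $\omega_\tau$ be the displacement of $(x,y)$ from time $t_0$ to $t_0+\tau$. Put $\xi=v^\top\omega_{N/8}/|v|^2$. Gaussian regression gives
$$\omega_\tau=\min\{1,8\tau/N\}\,\xi v+e_\tau,$$
where the path $(e_\tau)_{\tau\le N/2}$ is independent of $\xi$.

By (5), $\operatorname{Var}\xi\in[w^2/512,\,w^2/128]$. So $3w\le|\xi|\le4w$ with probability at least $c$.

By Kolmogorov's inequality, the first coordinate of $\omega_\tau$ leaves $[-w/2,w/2]$ with probability at most $1/8$. Also $\mathcal P(|\xi|>w/2)\le1/32$. Thus the first coordinate of $e_\tau$ stays in $[-w,w]$ with probability at least $1/2$.

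The event for $|\xi|$ and the event for $e$ are independent. Condition on values of $|\xi|$ and $e$ for which both hold. The sign of $\xi$ is still uniform. Let $\mathcal P_\pm$ be the two conditional laws of the choices and rewards through step $t_0+\max\mathcal W$. Let $R_\pm$ be the corresponding expected regrets on these steps.

*The two cases.* Put $r_\tau=x_{t_0+\tau}+o_{t_0+\tau}-b_j$. By (6),
$$\mu_j-\mu_{j+l}=l\delta\big((l-1)\delta/2-r_\tau\big).$$

- If $\xi<0$, then $-\delta+2w\le r_\tau\le-2w$ for all $\tau\le\max\mathcal W$. So option $j$ is best, and option $j+l$ costs at least $2l^2\varepsilon$ for every $l\ne0$.
- If $\xi>0$, then $r_\tau\ge w$ on $\mathcal W$. So option $j$ costs at least $\varepsilon$ there.

Reversing the sign of $\xi$ changes $\mu_{j+l}$ by at most $2|\xi||l|\delta\le8|l|\varepsilon$. One observation of this option therefore contributes at most $32l^2\varepsilon^2$ to the relative entropy. By the chain rule,
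$$\mathrm{KL}(\mathcal P_-\|\mathcal P_+)\le16\varepsilon R_-.$$

Let $\mathcal E$ be the event that option $j$ is chosen on at least half of $\mathcal W$. The Bretagnolle–Huber inequality [21, Theorem 14.2] states that
$$\mathcal P_+(\mathcal E)+\mathcal P_-(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathcal P_-\|\mathcal P_+)}.$$
Hence
$$R_++R_-\ge\frac{\varepsilon|\mathcal W|}4e^{-16\varepsilon R_-}\ge\frac1{4\varepsilon}e^{-16\varepsilon R_-}.$$
Either $R_-\ge1/(16\varepsilon)$, or the right side exceeds $1/(4e\varepsilon)$. In both cases $R_++R_-\ge1/(16\varepsilon)$. Regret is nonnegative on every path, so removing the conditioning proves the lemma. ∎

By (5), the loss in Lemma 3 is at least $cw^2$ per step of a period, and $w^2$ is of order $(k'q)^{2/5}$. For two options and $q$ of order $1/n$, both the period and the total regret are of order $n^{3/5}$.

## V. Conclusion

For known linear Gaussian dynamics, the worst case cost of process noise is determined by the turnover of the state. By (2), the turnover is controlled by covariance growth and volume contraction. Bounded turnover gives minimax regret $n^{3/5}$ for a fixed number of options, whatever the deterministic pattern of unavailability. Noise that fades like $t^{-5/8}$ or faster leaves the square root exponent unchanged. We have not determined the rates for non-Gaussian noise, or for an agent who must also learn the noise covariances.

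## Appendix

### Proof of Theorem 1

Fix $\lambda,\alpha>0$ and a step $t$, and use the notation of Section III-B. Let $z'=W_t(\widetilde\theta^t-E\theta^t)$. Given $\mathcal F_{t-1}$, the vectors $z$ and $z'$ are independent with a common law $N(\widehat z,\Pi)$. The chosen option $a$ is best at $z'$, and $i^*$ is best at $z$. Put
$$d=h_{i^*}-h_a,\qquad w^2=d^\top\Pi d,\qquad D=d^\top(z-z').$$
Then $D=\Delta+\Delta'$, where
$$\Delta=\mu_{i^*}(z)-\mu_a(z)\ge0,\qquad\Delta'=\mu_a(z')-\mu_{i^*}(z')\ge0.$$
The expected regret of the step is $E\Delta$.

Define
$$Z=\max_{i,j}\frac{|(h_i-h_j)^\top(z-\widehat z)|}{\sqrt{(h_i-h_j)^\top\Pi(h_i-h_j)}},$$
with $0/0=0$, and define $Z'$ in the same way from $z'$. Exchanging $z$ and $z'$ fixes $D$, swaps $\Delta$ with $\Delta'$, and swaps $Z$ with $Z'$. Therefore
$$E\Delta=\tfrac12ED\le E\big(D\,\mathbb I_{\{Z\le Z'\}}\big).$$
On the event $\{Z\le Z'\}$ we have $D\le2Z'w$.

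A union bound gives $\mathcal P(Z'>u\mid\mathcal F_{t-1},z)\le\min\{1,k^2e^{-u^2/2}\}$. Let $\bar Z$ be independent of $z$ with exactly this tail. Then $E\bar Z^p\le C(\log k)^{p/2}$ for $0\le p\le3$.

The form $G=G_t$ is positive semidefinite, and $a$ and $i^*$ have the same law given $\mathcal F_{t-1}$. So
$$EG(d)\le4\bar G_t,\qquad\text{where }\bar G_t=EG(h_a).$$
The Cauchy–Schwarz inequality for $\Pi(I+\lambda\Pi)^{-1/2}d$ and $(I+\lambda\Pi)^{1/2}d$ gives
$$w^4\le G(d)\,(|d|^2+\lambda w^2).$$
Consequently, on $\{Z\le Z',\,D>0\}$ at least one of the following cases holds.

*Case 1: $w^2\le2\lambda G(d)$.* Then $D\le2Z'\sqrt{2\lambda G(d)}$. By Cauchy–Schwarz, this case contributes at most $C\sqrt{\lambda\bar G_t\log k}$.

*Case 2: $w^4\le2G(d)|d|^2$ and $D>\alpha Z'^{4/3}|d|^{2/3}$.* Then
$$D\le\frac{D^4}{\alpha^3Z'^4|d|^2}\le\frac{32\,G(d)}{\alpha^3}.$$
This case contributes at most $128\,\bar G_t/\alpha^3$.

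*Case 3: $D\le\alpha Z'^{4/3}|d|^{2/3}$.* With $s$ ranging over $1,\frac12,\frac14,\dots$, define
$$\psi(z,x)=\sum_sx(2s)^{2/3}\,\mathbb I_{\mathcal N(s,\,x(2s)^{2/3})}.$$
Since $0<|d|\le2$ and $\Delta\le D$, the term with $s<|d|\le2s$ shows that $D\le\psi(z,\alpha Z'^{4/3})$.

The choices do not affect the state, so $z$ is unconditionally standard Gaussian and Lemma 2 applies. For fixed $x$ it gives
$$E\psi(z,x)\le C\sqrt{\log k}\sum_s\min\{xs^{2/3},\;\kappa x^2s^{1/3},\;x^2s^{-2/3}\}.$$
Keeping the last two entries and splitting the geometric sums at $s=1/\kappa$ bounds the sum by $C\kappa^{2/3}x^2$. Keeping the first and third and splitting at $s=x^{3/4}$ bounds it by $Cx^{3/2}$.

The function $\psi(z,\cdot)$ is nondecreasing, so we may replace $Z'$ by $\bar Z$. This case therefore contributes at most
$$E\psi(z,\alpha\bar Z^{4/3})\le C\log^2k\,\min\{\kappa^{2/3}\alpha^2,\alpha^{3/2}\}.$$

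We now sum over the interval. Let
$$\ell=\log(1+n),\qquad\lambda=\min\{n,m\ell/V\},\qquad\Gamma=V+m\ell/\lambda,$$
with $\lambda=n$ if $V=0$. Lemma 1 gives $\sum_t\bar G_t\le\Gamma$. The regret on the interval is thus at most
$$C\log^2k\,\Big(\sqrt{n\lambda\Gamma}+\frac\Gamma{\alpha^3}+n\min\{\kappa^{2/3}\alpha^2,\alpha^{3/2}\}\Big).$$
The first term is at most $\sqrt{2mn\ell}$. Taking the better of $\alpha^5=\Gamma/(n\kappa^{2/3})$ and $\alpha^{9/2}=\Gamma/n$ bounds the other two by
$$2\min\{(\kappa\Gamma)^{2/5}n^{3/5},\,\Gamma^{1/3}n^{2/3}\}.$$
If $\lambda=m\ell/V$, then $\Gamma=2V$. Otherwise $\Gamma\le2m\ell/n$, and $\Gamma^{1/3}n^{2/3}\le\sqrt{2mn\ell}$. The theorem follows in both cases. ∎

### Proof of Theorem 2

It suffices to obtain each of the two terms on some system. All reward variances below are at most five, and dividing the rewards by $\sqrt5$ restores Assumption 1. Unused options are permanently unavailable.

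*The term $\sqrt n$.* Take a constant state $\theta\sim N(0,1)$, means $\theta/\sqrt n$ and $0$, and unit measurement noise. Give the agent all $n$ rewards of the first option in advance. The posterior mean of $\theta$ then has law $N(0,1/2)$. Even this agent loses at least $(1-2^{-1/2})/\sqrt{2\pi n}$ per step.

*The second term.* Let $V>0$, and put $c_0=1/(256\cdot40^5)$ and $q=c_0V/n$. Let $k'$ be the largest integer in $[2,k]$ with $(k'-1)^6\le64n/V$. Define $\delta=2/(k'-1)$, and define $w$ and $N$ by (5).

Since $q\le c_0\delta^6$, we have $w\le\delta/40$. Since $k'\ge\min\{k,(n/V)^{1/6}\}$, we also have
$$nw^2\ge c\min\{(kV)^{2/5}n^{3/5},\,V^{1/3}n^{2/3}\}.$$
If $N>n$, then $nw^4\le Nw^4\le16w/\delta\le1$. In that case $nw^2\le\sqrt n$ and the first system suffices. So assume $N\le n$ and use the system (6).

If $qn\le1$, which holds whenever $V\le1$, the variances of $x_t$ and $y_t$ stay in $[1,2]$, and $V_n\le2qn\le V$.

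If $qn>1$, redraw $(x_t,y_t)$ independently from $N(0,I_2)$ at every multiple of $N\lfloor1/(qN)\rfloor$. This amounts to taking $A^t=0$ and $B^t=I$ on these two coordinates. The variances again stay in $[1,2]$. There are at most $2qn$ redraws, each with turnover two, so $V_n\le6qn\le V$. No redraw falls on a step used in Lemma 3.

In either case Lemma 3 applies to each complete period, and
$$R_n\ge\Big\lfloor\frac nN\Big\rfloor\frac c{\delta w}\ge\frac c{32}\,nw^2.\qquad∎$$

### Proof of Theorem 3

Let $\Phi_t=A^t\cdots A^1$. Fix a pair $\{i,j\}$ and a residue class $\mathcal R$ modulo $N$. Let $e$ be the common value of $(H_i^t-H_j^t)\Phi_t$ on $\mathcal R$, and put $y_t=e\,\Phi_t^{-1}\theta^t$ for every $t$. This process has independent centered increments and equals $\mu_i^t-\mu_j^t$ on $\mathcal R$.

Let $s_t^2=\operatorname{Var}y_t$, which is nondecreasing. Let $\widehat y_t$ and $w_t^2$ be the mean and variance of $y_t$ given $\mathcal F_{t-1}$. Then $\widehat y_{t+1}=E(y_t\mid\mathcal F_t)$, so $\widehat y$ is a martingale with $\operatorname{Var}\widehat y_{t+1}\le s_t^2$. On $\mathcal R$ we have $w_t\le s_t\le2$.

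Call $t\in\mathcal R$ a *mistake* if the chosen option and the best option form the pair $\{i,j\}$. The regret is then $|y_t|$, and $y_ty_t'\le0$, where $y_t'$ is the value of $y_t$ at the sampled state. In particular $|y_t|\le|y_t-y_t'|$.

Put $\ell=\sqrt{8\log n}$. Discard the mistakes at which $w_t\le1/n$, and those at which $y_t$ or $y_t'$ is farther than $\ell w_t$ from $\widehat y_t$. By Gaussian tails and Cauchy–Schwarz, they cost at most $C/n$ per step. Every remaining mistake has $|\widehat y_t|\le\ell w_t$ and $|y_t|\le2\ell w_t$.

Fix powers of two $\varepsilon,s\in[1/(2n),1]$, and let
$$J=\{t\in\mathcal R:\ t\le n,\ s<s_t\le2s\}.$$
Let $K$ be the expected number of remaining mistakes in $J$ with $\varepsilon<w_t\le2\varepsilon$. The density of $y_t$ is at most $1/(s\sqrt{2\pi})$ on these steps, so
$$K\le C\ell\varepsilon|J|/s. \tag{7}$$

A second bound comes from a discrete form of Tanaka's local time argument. Let $b=2\ell\varepsilon$ and $\chi(x)=\sqrt{x^2+b^2}$. This function is convex and 1-Lipschitz, and $\chi''\ge1/(12b)$ on $[-2b,2b]$.

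Let $t\in J$. Given $\mathcal F_{t-1}$ and $\varphi_t=a$, the increment $\widehat y_{t+1}-\widehat y_t$ is centered Gaussian. By Assumption 1, its standard deviation $\tau_a$ satisfies
$$|\operatorname{Cov}(y_t,\mu_a^t\mid\mathcal F_{t-1})|\le\tau_a\le w_t.$$
The covariances for $a=i$ and $a=j$ differ by $w_t^2$, so $\max\{\tau_i,\tau_j\}\ge w_t^2/2$.

Write $p_a=\mathcal P(\varphi_t=a\mid\mathcal F_{t-1})$. Suppose $|\widehat y_t|\le b$ and $\varepsilon<w_t\le2\varepsilon$. By Taylor's formula on the event that the increment is at most $\tau_a$ in absolute value, and convexity elsewhere, the conditional expected increase of $\chi(\widehat y_t)$ is at least
$$c\min\{p_i,p_j\}\,\varepsilon^4/b.$$
The conditional probability of a mistake is $2p_ip_j\le2\min\{p_i,p_j\}$.

At all other steps the conditional expected increase is nonnegative. By Jensen's inequality and the Lipschitz property, the total expected increase from $\min J$ to $\max J+1$ is at most $s_{\max J}\le2s$. Hence
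$$K\le C\ell s/\varepsilon^3. \tag{8}$$

The geometric mean of (7) and (8) shows that these mistakes cost at most $4\ell\varepsilon K\le C\ell^2\sqrt{|J|}$. For a fixed pair, the $O(N\log n)$ sets $J$ are disjoint, so $\sum_J\sqrt{|J|}\le C\sqrt{Nn\log n}$. Summing over the $O(\log n)$ values of $\varepsilon$ and over all pairs completes the proof. ∎

## References

[1] T. W. U. Madhushani, D. H. S. Maithripala and N. E. Leonard, "Asymptotic allocation rules for a class of dynamic multi-armed bandit problems," arXiv:1710.00450, 2017.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[3] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[4] O. Besbes, Y. Gur and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," *NeurIPS*, 2014.

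[5] S. Jia, Q. Xie, N. Kallus and P. I. Frazier, "Smooth non-stationary bandits," arXiv:2301.12366, 2023.

[6] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[7] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," *COLT*, 2008.

[8] Q. Chen, N. Golrezaei and D. Bouneffouf, "Non-stationary bandits with auto-regressive temporal dependency," *NeurIPS*, 2023.

[9] I. Bogunovic, J. Scarlett and V. Cevher, "Time-varying Gaussian process bandit optimization," *AISTATS*, 2016.

[10] M. Mandl and H. Kekkonen, "Sharper regret bounds for time-varying Gaussian process bandits with constant exploration," arXiv:2608.18863, 2026.

[11] S. Min and D. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[12] Y. Liu, B. Van Roy and K. Xu, "Nonstationary bandit learning via predictive sampling," *AISTATS*, 2023.

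[13] J. Gornet and B. Sinopoli, "Restless bandit problem with rewards generated by a linear Gaussian dynamical system," arXiv:2405.09584, 2024.

[14] W. R. Thompson, "On the likelihood that one unknown probability exceeds another in view of the evidence of two samples," *Biometrika*, 1933.

[15] O.-C. Granmo and S. Berg, "Solving non-stationary bandit problems by random sampling from sibling Kalman filters," *IEA/AIE*, 2010.

[16] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, 2014.

[17] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[18] T. L. Lai, "Adaptive treatment allocation and the multi-armed bandit problem," *Ann. Statist.*, 1987.

[19] A. Goldenshluger and A. Zeevi, "Woodroofe's one-armed bandit problem revisited," *Ann. Appl. Probab.*, 2009.

[20] V. Chernozhukov, D. Chetverikov and K. Kato, "Detailed proof of Nazarov's inequality," arXiv:1711.10696, 2017.

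[21] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
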